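# THE EXACT COST OF SELF-CONSISTENCY: CONVEX OPTIMIZATION UNDER LIPSCHITZ FEEDBACK

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex program stops being convex once one of its arguments is recomputed from the other. We determine how well the resulting problem $\min_q f(q,\Theta(q))$ can be solved when $f$ is a convex cost, possibly containing hard constraints, and $\Theta$ is a Lipschitz decision rule that can only be evaluated. The answer is an explicit function $\Phi_f$, defined by two moments and one halfspace. If the optimum is at most $c$, a deterministic algorithm reaches cost $\Phi_f(c)$ and decision residual $\varepsilon$ with a number of evaluations that is polynomial in $1/\varepsilon$ and independent of dimension. Reaching any level in $[c,\Phi_f(c))$ takes $e^{\Omega(n)}$ evaluations on a batch of $n$ copies of $f$. Every class of convex costs closed under batching therefore has an exact threshold between dimension-free and exponential complexity. For self-consistent Wasserstein repair with loop gain $\kappa<1$, the threshold ratio is $1/(1-\kappa^2)$, and it also governs running time. Every larger ratio is attained in polynomial time by a Lipschitz-stable repair. Every smaller ratio is NP-hard, already for one logistic capacity threshold and one moving constraint. The best-response equilibrium meets the threshold ratio, but it is PPAD-hard to compute at every positive gain.

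## 1 Introduction

A repair can be consistent with the decision it induces and still be needlessly expensive. Suppose scores $s$ are moved to scores $q$, a decision $d=\Theta(q)$ is recomputed, and $q$ must lie in a set $\mathcal K(d)$. The cheapest valid repair has cost

$$\mathrm{OPT}(s):=\min\{\|q-s\|_W^2:\ q\in\mathcal K(\Theta(q))\}.\tag{1}$$

Anonymous (2027), hereafter the SCWR paper, studies this loop through its best-response equilibrium. That paper also runs local solvers on the nonconvex program (1). On three datasets the equilibrium costs 4.8%, 25.7% and 74.9% more than the best point found. It gives no bound on this gap and does not determine whether an efficient method can close it.

This leads to the question studied here: *what is the lowest cost that an efficient self-consistent procedure can guarantee?* We answer it for the general problem

$$\min_q\ f(q,\Theta(q)),\qquad f\text{ convex},\quad\Theta\text{ 1-Lipschitz}.\tag{2}$$

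The cost may take the value $+\infty$, so (2) contains (1). It also contains least squares with a Lipschitz nonlinearity. No smoothness, contraction or constraint qualification is assumed.

For a random pair $X=(q,d)$, let $v(X)=\mathrm{Var}(q)-\mathrm{Var}(d)$, where $\mathrm{Var}$ is the mean squared distance to the mean. The answer is

$$\Phi_f(c):=\max\Big\{c,\ \sup_{X,\xi}\ \inf\big\{f(x):\ \langle\xi,\,x-\mathbb EX\rangle\ge\sqrt{v(X)}\big\}\Big\}.\tag{3}$$

Here $X$ ranges over finitely supported random points of $\{f\le c\}$ with $v(X)>0$, and $\xi=(a,b)$ ranges over vectors with $\|b\|^2-\|a\|^2=1$. The formula involves no nonlinear rule, yet it decides the complexity of (2) over all Lipschitz rules.

We prove three results. First, $\Phi_f(c)$ is attainable with dimension-free query complexity, and improving on it over batches is exponentially hard (Theorem 1). Second, a chain of ordinary convex projections yields a stable self-consistent repair even where best response is intractable (Theorem 2). Third, the approximation threshold of (1) is exactly $1/(1-\kappa^2)$, in both queries and running time (Theorem 3).

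## 2 Related Work and Positioning

Perdomo et al. (2020) bound the distance between performatively stable and optimal points. Wang et al. (2025, Theorem 3) give the closest earlier comparison under moving constraints. It is a distance bound for full-row-rank linear systems, and it depends on the number of rows and on a dual multiplier. Methods aimed at the optimum itself either assume structure that makes the closed-loop problem convex (Miller et al., 2021) or pay exponentially in a dimension parameter (Jagadeesan et al., 2022).

Complexity results mostly concern equilibria. PPAD-hardness is known for linear quasi-variational inequalities (Bernasconi et al., 2024) and for performative stability just beyond contraction (Anagnostides et al., 2026). Our Proposition 1(b) adapts the imitation idea of Bernasconi et al. to arbitrarily small gain. Feasibility of (1) at gain below one follows from Nadler (1969). Vlatakis-Gkaragkounis and Xiong (2026) classify the search for one such fixed point, whereas we optimize over all of them.

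Table 1: What is known relative to the joint optimum.

| Work | Cost | Moving constraints | Guarantee |
|---|---|---|---|
| Perdomo et al. (2020) | strongly convex | – | distance bound |
| Wang et al. (2025) | smooth, strongly convex | full row rank | distance bound |
| SCWR paper | squared Wasserstein | polyhedral | empirical comparison |
| This paper | jointly convex | any convex graph | exact threshold |

Theorem 1 follows the pattern of Raghavendra (2008), where the gap of one relaxation is the approximability of a whole class. Its lower bound hides a solution by replication, as in the symmetry gap of Vondrák (2013), and uses a hidden direction, as in Kornowski and Shamir (2021). Our cuts are the affine pieces of the function of Fitzpatrick (1988), processed by the relaxation method of Motzkin and Schoenberg (1954). The nonexpansive selection used as a tool is in the spirit of Kirszbraun (1934), and the anchoring in (10) goes back to Browder (1967). Lemma 3 is a version of the known hardness of norm maximization over polytopes (Bellare and Rogaway, 1995; Brieden, 2002). The new steps are the formula (3), the rounding argument showing that it is always achievable, and the matching constructions.

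## 3 Problem Setup

All spaces are finite-dimensional and Euclidean. Products carry the norm $\|(q,d)\|^2=\|q\|^2+\|d\|^2$.

### 3.1 Groupwise Wasserstein repair

Scores are sorted within groups, and $W=\mathrm{diag}(w_i)$ holds their probability weights. For an order-preserving repair, the groupwise squared Wasserstein cost is $\|q-s\|_W^2=\sum_iw_i(q_i-s_i)^2$. Scores always carry this norm, so we drop the subscript.

Let $\mathcal D$ be a closed convex set of decisions. We assume that $\mathcal K(d)\ne\varnothing$ for $d\in\mathcal D$ and that

$$\mathcal G=\{(q,d):\ d\in\mathcal D,\ q\in\mathcal K(d)\}$$

is closed and convex. This covers the polyhedral model $\mathcal K(d)=\{q:Cq\le r+Sd\}$ of the SCWR paper. Let $\mathcal X$ be the closure of $\bigcup_{d\in\mathcal D}\mathcal K(d)$.

The basic decision rule is the logistic capacity threshold $\Theta_\tau(q)$, defined as the root $d$ of

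$$\sum_iw_i\,\sigma\big((q_i-d)/\tau\big)=\alpha,\qquad\sigma(t)=(1+e^{-t})^{-1}.\tag{4}$$

**Assumption 1 (Loop gain).** *The rule $\Theta:\mathcal X\to\mathcal D$ is $L_\theta$-Lipschitz, and*

$$\mathrm{dist}(q,\mathcal K(d'))\le L_K\|d-d'\|\qquad\text{for }(q,d)\in\mathcal G,\ d'\in\mathcal D.\tag{5}$$

*Both constants are positive, and the gain $\kappa:=L_KL_\theta$ is less than one.*

Write $P(s,d)$ for the projection of $s$ onto $\mathcal K(d)$. The SCWR paper assumes $L_PL_\theta<1$, where $L_P$ is a Lipschitz constant of $P(s,\cdot)$. A constant $L_P$ valid for all $s$ satisfies (5), as one sees by taking $s=q$. Assumption 1 is thus weaker than the score-uniform form of that condition.

**Definition 1 (Approximate joint repair).** *A vector $q\in\mathcal X$ is self-consistent if $q\in\mathcal K(\Theta(q))$. It is an equilibrium if $q=P(s,\Theta(q))$. Given $\varepsilon>0$, a $\rho$-approximation algorithm returns a vector within $\varepsilon$ of a self-consistent $q$ with $\|q-s\|^2\le\rho\,\mathrm{OPT}(s)$.*

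### 3.2 General costs and batches

Let $E$ and $F$ be the score and decision spaces. A *cost* is a closed proper convex function $f:E\times F\to\mathbb R\cup\{+\infty\}$ with $f(x)\ge\alpha_0\|x\|^2-\beta_0$ for some $\alpha_0>0$ and $\beta_0$. The growth condition is automatic on a bounded domain. Repair corresponds to $\|q-s\|^2$ plus the indicator of $\mathcal G$.

A *rule* is a 1-Lipschitz map $\Theta:E\to F$. Other Lipschitz constants are absorbed by rescaling $F$. An algorithm knows $f$ and learns about $\Theta$ by evaluating it.

**Definition 2 (Solutions and batches).** *A $(c',\varepsilon)$-solution is a pair $(q,d)$ with $f(q,d)\le c'$ and $\|d-\Theta(q)\|\le\varepsilon$. The $n$-batch of $f$ is*

$$f_n(x_1,\dots,x_n)=\frac1n\sum_if(x_i),\qquad\|(x_1,\dots,x_n)\|^2=\frac1n\sum_i\|x_i\|^2.$$

A rule for $f_n$ may couple the $n$ copies. By the growth condition, the diameter of $\{f_n\le c'\}$ is bounded independently of $n$.

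Throughout, $Q(q,d):=\|q\|^2-\|d\|^2$. Thus $v(X)=\mathbb E\,Q(X)-Q(\mathbb EX)$, and $Q(x-y)\ge0$ for any two points on the graph of a rule.

## 4 Why Best Response Is Not Enough

The first candidate for an approximation algorithm is the equilibrium itself.

**Proposition 1 (Cost and complexity of best response).**

*(a) Under Assumption 1, every equilibrium satisfies $\|q^\star-s\|^2\le\mathrm{OPT}(s)/(1-\kappa^2)$.*

*(b) For every $\kappa\in(0,1)$, computing an equilibrium to an accuracy given in binary is PPAD-hard on polyhedral instances of gain at most $\kappa$. This holds even when $\Theta$ is linear.*

With a linear rule, (1) is a convex quadratic program. The difficulty in part (b) therefore comes from the solution concept: a set can move slowly while its nearest point moves quickly. For a general cost the situation is less clear still, since there may be no equilibrium to aim for.

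## 5 The Intrinsic Cost of Feedback

**Theorem 1 (Exact threshold for convex costs).** *Let $f$ be a cost and let $c\le c'<\infty$.*

*(a) Suppose $c'\ge\Phi_f(c)$. Let $D$ bound the diameter of $\{f\le c'\}$, and let $0<\varepsilon\le D$. There is a deterministic algorithm that, for every rule with $\min_qf(q,\Theta(q))\le c$, finds a $(c',\varepsilon)$-solution in*

$$O\big((D/\varepsilon)^{10}\log^4(2D/\varepsilon)\big)$$

*evaluations. The implied constant is absolute.*

*(b) Suppose $c'<\Phi_f(c)$. Then there are $\varepsilon,\gamma>0$ and an integer $\ell$ with the following property. For every multiple $n$ of $\ell$, there is a distribution over rules satisfying $\min_qf_n(q,\Theta(q))\le c$ on which any randomized algorithm making $T$ evaluations finds a $(c',\varepsilon)$-solution for $f_n$ with probability at most $(T+1)e^{-\gamma n}$.*

Applying the two parts to the members of a class gives a dichotomy.

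**Corollary 1 (Dichotomy).** *Let $\mathfrak F$ be a class of costs closed under batching, and let $c\le c'$. If $c'\ge\sup_{f\in\mathfrak F}\Phi_f(c)$, then level $c'$ is reachable throughout $\mathfrak F$, whenever the optimum is at most $c$, with $\mathrm{poly}(D/\varepsilon)$ evaluations. Otherwise $\mathfrak F$ contains a sequence of costs, with $D$ and $\varepsilon$ fixed, that requires exponentially many evaluations in the dimension.*

The formula has a direct interpretation. Hide a good solution in a large batch by arranging the values of $X$ at random. Every query is then almost orthogonal to the fluctuation of that solution. The Lipschitz condition ties the visible answers only to $\mathbb EX$, with slack $v(X)$. This slack lets the rule imitate an affine map whose graph lies arbitrarily close to the boundary of the halfspace in (3).

Part (a) says that *this is the only obstruction*. If no such affine imitation excludes level $c'$, then no Lipschitz rule makes that level hard to reach.

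**Proposition 2 (Least squares).** *Let $E,F\ne\{0\}$ and $f(x)=\langle x,Ax\rangle$ with $A\succ0$. Put*

$$\lambda_+=\max_{x\ne0}\frac{Q(x)}{\langle x,Ax\rangle},\qquad\lambda_-=\max_{\xi\ne0}\frac{-Q(\xi)}{\langle\xi,A^{-1}\xi\rangle}.$$

*Then $\Phi_{f_n}(c)=(1+\lambda_+\lambda_-)\,c$ for all $n$ and all $c>0$.*

Two eigenvalues thus give the exact approximation ratio for batches of any positive definite least-squares problem under Lipschitz feedback.

## 6 Projection Ladders and Global Well-Posedness

Both of our algorithms use the same device. Let $\Pi$ be the projection onto a nonempty closed convex set $\mathcal G\subset E\times F$. The *ladder* of length $M$ with inputs $(u,e)$ is the system

$$(q_k,d_k)=\Pi(q_{k-1},d_{k+1}),\quad k=1,\dots,M,\qquad q_0=u,\quad d_{M+1}=e.\tag{6}$$

Scores travel up the ladder and decisions travel down. Write $\nu_k=q_{k-1}-q_k$ and $\mu_k=d_{k+1}-d_k$ for the projection residuals. The symbol $\Delta$ denotes the difference between corresponding quantities for two inputs.

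**Proposition 3 (Ladder estimates).** *System (6) has a unique solution, and*

$$\|\Delta q_M\|^2+\sum_{k=1}^M\|\Delta\nu_k\|^2\le\|\Delta u\|^2+\|\Delta e\|^2.\tag{7}$$

*If $\|\mu_k\|\le L\|\nu_k\|$ for every $k$, then*

$$\|e-d_M\|\le L^{2M-1}\|\nu_1\|.\tag{8}$$

When $L<1$, adding rungs drives the decision error to zero geometrically, while the bound (7) stays the same.

Now let Assumption 1 hold and fix $\theta\in(\kappa,1)$. Rescale the decision norm so that $L_\theta=\theta$ and $L_K=\kappa/\theta$. For $e\in\mathcal D$, define

$$R(u,e):=\lim_{M\to\infty}q_M.\tag{9}$$

The *ladder repair* $\hat q(s)$ is the solution in $\mathcal X$ of

$$q=R\big(\theta^2s+(1-\theta^2)q,\ \Theta(q)\big).\tag{10}$$

**Theorem 2 (Well-posedness, cost and stability).** *Under Assumption 1, the limit (9) exists, and the right side of (10) is a contraction in $q$ with factor $\sqrt{1-\theta^2+\theta^4}$. Its fixed point $\hat q(s)$ is self-consistent and satisfies*

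$$\|\hat q(s)-s\|^2\le\frac{\mathrm{OPT}(s)}{1-\theta^2},\qquad\|\hat q(s)-\hat q(\tilde s)\|\le\Big(1+\frac1{\sqrt{1-\theta^2}}\Big)\|s-\tilde s\|.\tag{11}$$

Neither bound depends on the number of scores, decisions or constraints. Both hold across active-set changes and on the instances of Proposition 1(b).

## 7 The Critical Ratio for Wasserstein Repair

**Theorem 3 (Approximability of joint repair).** *Fix $\kappa\in(0,1)$ and $\rho\ge1$, and consider repair problems of gain at most $\kappa$.*

*(a) If $\rho>1/(1-\kappa^2)$ and scores lie in $[0,1]$, there is a $\rho$-approximation algorithm using $O_{\kappa,\rho}(\log(2/\varepsilon))$ evaluations for $\varepsilon\le1$. It runs in time polynomial in the input size and $\log(1/\varepsilon)$ when $s,W,L_\theta$ are rational, $\mathcal G$ is a polytope given by rational inequalities, and $\Theta$ can be evaluated in time polynomial in the input size and the requested number of bits.*

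*(b) If $\rho<1/(1-\kappa^2)$, then $\rho$-approximation is NP-hard. This holds with scores in $[0,1]$, the single scalar decision (4), and one moving row. The hard instances also satisfy $L_PL_\theta\le\kappa$.*

*(c) If $\rho<1/(1-\kappa^2)$ and $\Theta$ is a black box, randomized $\rho$-approximation requires exponentially many evaluations in the number of scores.*

This settles the worst-case comparison between the equilibrium and joint redesign. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time joint solver guarantees a better constant ratio than the equilibrium, even for the decision rule used in the SCWR paper. Where the equilibrium is intractable, the ladder repair still comes arbitrarily close to its ratio.

## 8 Algorithm and Computational Structure

The algorithm for Theorem 1(a) searches the compact convex set

$$\mathcal V=\mathrm{conv}\{(x,Q(x)):\ f(x)\le c\}.\tag{12}$$

A point $(\bar x,m)\in\mathcal V$ describes a possible hidden solution with mean $\bar x$ and slack $h^2=[m-Q(\bar x)]_+$. Starting anywhere in $\mathcal V$, the algorithm repeats three steps.

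1. **Lift.** Center $\{f\le c'\}$ at $\bar x$ and thicken it slightly. Place it at a height just above $h$ along one new score coordinate, and take the cone over it.
2. **Round.** Close a ladder on this cone through $\Theta$. The condition $c'\ge\Phi_f(c)$ gives the cone a constant $L<1$ in (8), although the original problem had no gain assumption.
3. **Cut.** If rounding gives no solution, it gives a point of the graph of $\Theta$ that contradicts $(\bar x,m)$. The contradiction is a linear inequality. Project onto its halfspace and then onto $\mathcal V$.

For repair, the outer search is unnecessary and one iterates (10). Each iteration uses one evaluation of $\Theta$ and a sequence of convex projections onto $\mathcal G$.

## 9 Conclusion

The cost of closing a Lipschitz loop around a convex program can be read from the convex program alone. At or above $\Phi_f(c)$, one algorithm succeeds in every dimension. Below it, an affine rule with one hidden hinge defeats every subexponential algorithm on large batches. For Wasserstein repair, the critical ratio is $1/(1-\kappa^2)$, and knowing the rule explicitly does not lower it unless $\mathrm P=\mathrm{NP}$.

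## Limitations

Theorem 1 counts evaluations, and we have not optimized its exponent. Projection onto $\mathcal V$ can be expensive, so polynomial running time is claimed only in Theorem 3. The lower bound concerns batches of $f$, and $\Phi_{f_n}$ may exceed $\Phi_f$; exactness is meant in the sense of Corollary 1. The arguments use Euclidean norms. In Theorem 3(b), $L_\theta$ is measured on the admissible scores $\mathcal X$, as in Assumption 1. Hard top-$k$ rules can have large Lipschitz constants, and all our thresholds are worst-case statements.

## A Complete Proofs

We use two standard properties of the projection $\Pi$ onto a closed convex set. The *projection inequality* is $\langle x-\Pi x,\,z-\Pi x\rangle\le0$ for every $z$ in the set. *Firm nonexpansiveness* is $\|\Delta\Pi x\|^2+\|\Delta(x-\Pi x)\|^2\le\|\Delta x\|^2$. The proof of Proposition 3 in A.5 depends on no other result of the paper.

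### A.1 Proof of Proposition 1

(a) Let $q^\circ$ be self-consistent, and put $t=\|q^\circ-q^\star\|$ and $r=\|q^\star-s\|$. By Assumption 1, some $z\in\mathcal K(\Theta(q^\star))$ satisfies $\|z-q^\circ\|\le\kappa t$. Since $\langle q^\star-s,z-q^\star\rangle\ge0$, we have $\langle q^\star-s,q^\circ-q^\star\rangle\ge-\kappa rt$. Hence

$$\|q^\circ-s\|^2\ge r^2-2\kappa rt+t^2\ge(1-\kappa^2)r^2.$$

(b) We use a theorem of Bernasconi et al. (2024), in the form stated by Anagnostides et al. (2026, Section 3.1). For an absolute constant $\varepsilon_0>0$, given $A,b$ with $\|A\|_1,\|A\|_\infty\le1$, it is PPAD-hard to find $x\in[0,1]^p$ with $\langle x'-x,Ax+b\rangle\ge-\varepsilon_0$ for all $x'\in[0,1]^p$.

It suffices to approximate an exact solution to polynomially many bits. Truncating the entries of $b$ to $[-2,2]$ leaves the exact solutions unchanged, because $|(Ax)_i|\le1$. These solutions are the fixed points of $\mathrm{clip}_{[0,1]}\circ T$, where $T(x)=x-Ax-b$. The map $T$ is 2-Lipschitz and sends the cube into $[-3,4]^p$.

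Fix a rational $\eta\in(0,\kappa/4]$. Take $p$ groups, each with two equally weighted scores $(y_i,z_i)$, and set $s=0$, $\mathcal D=[0,1]^p$ and $\Theta(q)=y/\eta$. Impose

$$0\le y_i\le\eta,\qquad\tfrac12+2\eta\,|y_i-\eta T_i(d)|\le z_i\le1.$$

The lower bound on $z_i$ is at most $\frac12+8\eta^2\le1$, and $y_i\le z_i$ is automatic. When $d$ changes, feasibility is restored by raising each $z_i$ by at most $2\eta^2|\Delta T_i|$. The uniform weights cancel in the product $L_KL_\theta$, so the gain is at most $4\eta^2/\eta\le\kappa$.

The best response minimizes $y_i^2+(\frac12+2\eta|y_i-\eta T_i(d)|)^2$ over $[0,\eta]$. Away from its kink, the second term has slope of magnitude greater than $2\eta\ge2y_i$. The minimizer is therefore $y_i=\eta\,\mathrm{clip}_{[0,1]}T_i(d)$. Equilibrium decisions are exactly the required fixed points. □

### A.2 Proof of Theorem 1(a)

Let $G=\{f\le c'\}$, and let $x^\circ=(q^\circ,\Theta(q^\circ))$ satisfy $f(x^\circ)\le c$. Translate, and scale both spaces by $1/D$, so that $G$ has diameter at most one and lies in the unit ball. The required residual becomes $2\delta$, where $\delta:=\varepsilon/(2D)\le\frac12$. Write $\sigma_Z(\xi)=\sup_{x\in Z}\langle\xi,x\rangle$.

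Every $(\bar x,m)\in\mathcal V$ equals $(\mathbb EX,\mathbb E\,Q(X))$ for a finitely supported $X$ in $\{f\le c\}$. Hence $h^2:=[m-Q(\bar x)]_+=[v(X)]_+\le1$. We claim that

$$\sigma_{G-\bar x}(a,b)\ge h\sqrt{[\|b\|^2-\|a\|^2]_+}\qquad\text{for all }(a,b).\tag{13}$$

If the right side vanishes, this holds because $\bar x\in G$. Otherwise normalize so that $\|b\|^2-\|a\|^2=1$. The infimum in (3) is then at most $c'$. It is attained because $f$ has compact sublevel sets. So $G$ meets the halfspace, which proves (13).

Set $L=(1+\delta^2/3)^{-1/2}$, and choose $M=O(\delta^{-2}\log(1/\delta))$ with $L^{2M-1}\le\delta/4$.

**Lemma 1 (Round or cut).** *Given $(\bar x,m)\in\mathcal V$, one can find with $O(M\log(M/\delta))$ evaluations either a $(c',2\delta)$-solution or a point $y$ on the graph of $\Theta$ with*

$$\|y\|=O(M),\qquad Q(y-\bar x)+h^2\le-\delta^2/4.$$

*Proof.* Move the origin to $\bar x$. Then $0\in G$ and $\|\Theta(0)\|\le\|\Theta(q^\circ)\|+\|q^\circ\|\le2$.

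*The cone.* Put $G'=G+\{(0,d):\|d\|\le\delta\}$ and $H=\sqrt{h^2+\delta^2/2}$, so $H^2\le9/8$. Since $\sigma_{G'}(a,b)=\sigma_G(a,b)+\delta\|b\|$, inequality (13) gives

$$\sigma_{G'}(a,b)^2\ge h^2[\|b\|^2-\|a\|^2]_++\delta^2\|b\|^2\ge H^2(\|b\|^2-\|a\|^2)+\tfrac{\delta^2}2\|b\|^2.$$

Dividing by $H^2$, we obtain

$$\|a\|^2+\sigma_{G'}(a,b)^2/H^2\ge L^{-2}\|b\|^2.\tag{14}$$

With $E\times\mathbb R$ as score space, form the closed convex cone

$$\widehat{\mathcal G}=\{((\lambda q,\lambda H),\lambda d):\ \lambda\ge0,\ (q,d)\in G'\}.$$

Any projection residual $((a,\zeta),b)$ lies in the polar cone. Therefore $-\zeta\ge\sigma_{G'}(a,b)/H\ge0$, and (14) gives $\|b\|\le L\|(a,\zeta)\|$. Thus (8) applies to every ladder on $\widehat{\mathcal G}$.

*The iteration.* Let $\Lambda(e)\in E\times\mathbb R$ be the top score of the length-$M$ ladder with inputs $(0,e)$, and let $\Lambda_E(e)$ be its component in $E$. The ladder with inputs $(0,0)$ is identically zero. Since $\Delta\Lambda=-\sum_k\Delta\nu_k$, inequality (7) and Cauchy–Schwarz give

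$$(1+1/M)\|\Delta\Lambda\|^2\le\|\Delta e\|^2.$$

Hence $q\mapsto\Lambda_E(\Theta(q))$ is a contraction with factor $(1+1/M)^{-1/2}\le1-1/(4M)$. It maps the ball of radius $8M$ into itself, because $\Lambda(0)=0$ and $\|\Theta(q)\|\le\|q\|+2$.

Iterate from $0$. After $O(M\log(M/\delta))$ evaluations, two consecutive iterates $q,q'$ satisfy $\|q-q'\|\le\delta^2/(64M)$. In particular $\|q\|^2\le\|q'\|^2+\delta^2/4$. Let $((q',t),d')$ be the top rung of the ladder with inputs $(0,\Theta(q))$. Comparing it with the zero ladder in (7) gives

$$\|q'\|^2+t^2+\|\nu_1\|^2\le\|\Theta(q)\|^2.\tag{15}$$

*Case 1: $\|\Theta(q)\|^2\le\|q'\|^2+H^2$.* By (15), $t\le H$ and $\|\nu_1\|\le H\le2$. Since $G'$ is convex and contains $0$, we have $(q',d')\in(t/H)G'\subset G'$. By (8),

$$\|d'-\Theta(q')\|\le2L^{2M-1}+\|q-q'\|\le\delta.$$

Moving $d'$ by at most $\delta$ puts the pair in $G$. The result is a $(c',2\delta)$-solution.

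*Case 2: $\|\Theta(q)\|^2>\|q'\|^2+H^2$.* The point $y=(q,\Theta(q))$ has norm $O(M)$ and satisfies $Q(y)\le\delta^2/4-H^2=-h^2-\delta^2/4$. Undoing the translation changes its norm by at most one. □

To finish, apply Lemma 1 at the current point $w=(\bar x,m)\in\mathcal V$. Suppose it returns $y$. The function

$$g(x,m'):=Q(y-x)-Q(x)+m'$$

is affine, with gradient of norm $O(M)$, and $g(w)\le-\delta^2/4$. The point $w^\circ=(x^\circ,Q(x^\circ))$ belongs to $\mathcal V$. It satisfies $g(w^\circ)=Q(y-x^\circ)\ge0$, because $\Theta$ is 1-Lipschitz.

Project $w$ onto $\{g\ge0\}$ and then onto $\mathcal V$. By firm nonexpansiveness, this decreases $\|w-w^\circ\|^2$ by $\Omega(\delta^4/M^2)$. Initially $\|w-w^\circ\|^2\le5$, so there are $O(M^2/\delta^4)$ cuts before a solution is returned. The total number of evaluations is

$$O\big(M^3\delta^{-4}\log(M/\delta)\big)=O\big(\delta^{-10}\log^4(1/\delta)\big).\qquad\square$$

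### A.3 Proof of Theorem 1(b)

**Lemma 2 (Hidden hinge).** *Let $f$ be convex, with $f(q,d)\ge\alpha_0\|q\|^2-\beta_0$ for some $\alpha_0>0$, and let $c\le c'$. Let $X$ be uniform on a list of $\ell$ points of $\{f\le c\}$, with mean $\bar x=(\bar q,\bar d)$ and $v(X)>0$. Suppose that $\xi=(a,b)$ satisfies $\|b\|^2-\|a\|^2=1$ and*

$$h_0:=\sup\{\langle\xi,x-\bar x\rangle:\ f(x)\le c'\}<\sqrt{v(X)}.\tag{16}$$

*Then the conclusion of Theorem 1(b) holds.*

*Proof.* Identify $a,b,\bar q,\bar d$ with their $n$-fold repetitions. Split the batch into $n/\ell$ blocks. Fill each block with an independent uniformly random cyclic shift of the list, and write the resulting point as $(\bar q+U,\bar d+V)$. Its cost is at most $c$. The vectors $U,V$ are orthogonal to all constant vectors. Their norms depend neither on $n$ nor on the shifts, and $\|U\|^2-\|V\|^2=v(X)$.

Note that $h_0\ge0$, since $f(\bar x)\le c$. Choose $\lambda\in(0,1)$ so small that

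$$h_1:=\sqrt{(1-\lambda)^2\|U\|^2-\|V\|^2}>h_0.$$

Choose $R_0$, independent of $n$, such that $f_n(q,d)\le c'$ implies $\|q-\bar q\|\le R_0$. Let $u=u(q)$ be the projection of $q-\bar q$ onto the ball of radius $R_0$. Define

$$\psi=\frac{\big[\langle u,U\rangle/\|U\|^2-\lambda\big]_+}{1-\lambda},\qquad\Theta(q)=\bar d+\frac{h_1(1-\psi)-\langle a,u\rangle}{\|b\|^2}\,b+\psi V.$$

At $q=\bar q+U$ we have $u=U$, $\psi=1$ and $\langle a,u\rangle=0$. Hence $\Theta(q)=\bar d+V$, and the optimum is at most $c$.

*Lipschitz bound.* Let $r$ be the norm of the component of $\Delta u$ in the space of constant vectors. Cauchy–Schwarz gives $(h_1\Delta\psi+\langle a,\Delta u\rangle)^2\le(1+\|a\|^2)(h_1^2|\Delta\psi|^2+r^2)$. Since $b\perp V$ and $\|b\|^2=1+\|a\|^2$,

$$\|\Delta\Theta\|^2\le(h_1^2+\|V\|^2)|\Delta\psi|^2+r^2\le\frac{\langle\Delta u,U\rangle^2}{\|U\|^2}+r^2\le\|\Delta u\|^2\le\|\Delta q\|^2.$$

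*Every solution activates the hinge.* Suppose $x=(q,d)$ has $f_n(x)\le c'$ and $\psi=0$. Then $u=q-\bar q$. By Jensen's inequality, the mean of the $n$ components of $x$ lies in $\{f\le c'\}$, so $\langle\xi,x-\bar x\rangle\le h_0$. Therefore

$$\langle b,\Theta(q)-d\rangle=h_1-\langle\xi,x-\bar x\rangle\ge h_1-h_0.$$

Thus $x$ is not a $(c',\varepsilon)$-solution for $\varepsilon=(h_1-h_0)/(2\|b\|)$.

*The hinge is hard to find.* Fix $q$, and let $u^{[j]}$ be $u$ with all blocks except the $j$th set to zero. Then $\langle u,U\rangle$ is a sum of independent mean-zero terms, the $j$th bounded in absolute value by $\|u^{[j]}\|\,\|U\|\sqrt{\ell/n}$. Hoeffding's inequality gives

$$\Pr(\psi>0)\le e^{-\gamma n},\qquad\gamma=\frac{\lambda^2\|U\|^2}{2\ell R_0^2}.$$

Fix the algorithm's random seed and run it on the rule obtained by setting $\psi\equiv0$. This rule does not depend on the shifts, so neither do the $T$ queries or the output. Except with probability $(T+1)e^{-\gamma n}$, all these points have $\psi=0$. In that event the run on $\Theta$ is identical, and its output is not a solution. □

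Now suppose $c\le c'<\Phi_f(c)$. For some $(X,\xi)$, the closed halfspace in (3) misses the compact set $\{f\le c'\}$. This gives the strict inequality (16). It survives a small change of the probabilities of $X$ to rational values. Repeating points then makes $X$ uniform on a list, and Lemma 2 applies. □

### A.4 Proof of Proposition 2

Batching does not change $\lambda_\pm$, so take $n=1$. Put $\bar x=\mathbb EX$ and $h^2=v(X)$. Then

$$c\ge\mathbb Ef(X)=f(\bar x)+\mathbb Ef(X-\bar x)\ge f(\bar x)+h^2/\lambda_+.$$

Since $-Q(\xi)=1$, the infimum in (3) equals

$$\frac{[\langle\xi,\bar x\rangle+h]_+^2}{\langle\xi,A^{-1}\xi\rangle}\le\Big(\sqrt{f(\bar x)}+h\sqrt{\lambda_-}\Big)^2\le(1+\lambda_+\lambda_-)\,c.$$

For equality, let $z$ and $\xi$ attain $\lambda_+$ and $\lambda_-$, both of which are positive, and normalize $-Q(\xi)=1$. With $\Sigma=\mathrm{diag}(I,-I)$, stationarity gives $\Sigma z=\lambda_+Az$ and $\Sigma\xi=-\lambda_-A^{-1}\xi$. Hence

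$$\langle\xi,z\rangle=\langle\Sigma\xi,\Sigma z\rangle=-\lambda_+\lambda_-\langle\xi,z\rangle,$$

so $\langle\xi,z\rangle=0$. The symmetric two-point variable $X=t_1A^{-1}\xi\pm t_2z$ therefore has constant cost $f(\bar x)+h^2/\lambda_+$. Choose $t_1,t_2>0$ so that this cost is $c$ and $f(\bar x)=c/(1+\lambda_+\lambda_-)$. Both inequalities above then become equalities. □

### A.5 Proof of Proposition 3

For $z=(q_k,d_k)_{k=1}^M$, define $(Bz)_k=(q_k-q_{k-1},\,d_k-d_{k+1})$ with zero boundary values $q_0=0$ and $d_{M+1}=0$. Let $w$ carry $u$ in its first score slot, $e$ in its last decision slot, and zeros elsewhere. System (6) says that $z\in\mathcal G^M$ and that $w-Bz$ is normal to $\mathcal G^M$ at $z$.

We have $\|B\|\le2$. With the same zero boundary values,

$$2\langle Bz,z\rangle=\|q_M\|^2+\|d_1\|^2+\sum_k\big(\|q_k-q_{k-1}\|^2+\|d_k-d_{k+1}\|^2\big)\ge\frac{\|z\|^2}{M^2}.\tag{17}$$

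The inequality holds because each coordinate is a sum of at most $M$ differences. Consequently

$$z\mapsto\Pi_{\mathcal G^M}\Big(z+\frac{w-Bz}{8M^2}\Big)\tag{18}$$

is a contraction with squared factor at most $1-1/(16M^4)$. Its unique fixed point is the ladder.

Firm nonexpansiveness at rung $k$ gives

$$\|\Delta q_k\|^2+\|\Delta d_k\|^2+\|\Delta\nu_k\|^2\le\|\Delta q_{k-1}\|^2+\|\Delta d_{k+1}\|^2.$$

Summing over $k$ proves (7).

For $k\ge2$, test the projection inequality at rung $k$ against $(q_{k-1},d_{k-1})\in\mathcal G$. This gives

$$\|\nu_k\|^2\le\langle\mu_k,\mu_{k-1}\rangle\le L^2\|\nu_k\|\,\|\nu_{k-1}\|.$$

Hence $\|\nu_M\|\le L^{2M-2}\|\nu_1\|$. Since $e-d_M=\mu_M$, inequality (8) follows. □

### A.6 Proof of Theorem 2

Put $L=\kappa/\theta<1$ and let $e\in\mathcal D$. Every $d_{k+1}$ lies in $\mathcal D$, so (5) provides $q'\in\mathcal K(d_{k+1})$ with $\|q'-q_k\|\le L\|\mu_k\|$. Testing rung $k$ against $(q',d_{k+1})$ gives $\|\mu_k\|^2\le L\|\nu_k\|\,\|\mu_k\|$. Thus (8) applies.

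An input pair in $\mathcal G$ produces a constant ladder. Comparing with such a ladder in (7) shows that $\|\nu_1\|\le r_0:=\mathrm{dist}((u,e),\mathcal G)$, for every $M$.

*Convergence.* Repeat the top rung of the length-$M$ ladder to obtain $z'\in\mathcal G^{M+1}$. The vector $((\nu_k,\mu_k)_{k\le M},0)$ is normal to $\mathcal G^{M+1}$ at $z'$. In the system of length $M+1$, it differs from $w-Bz'$ by a vector of norm $\sqrt2\|\mu_M\|$.

Let $z''$ be the ladder of length $M+1$. Monotonicity of the normal cone gives $\langle B(z''-z'),z''-z'\rangle\le\sqrt2\|\mu_M\|\,\|z''-z'\|$. By (17) and (8),

$$\|z''-z'\|\le3(M+1)^2L^{2M-1}r_0.\tag{19}$$

These bounds are summable, so the limit (9) exists. Since $d_M\to e$ and $\mathcal G$ is closed, $R(u,e)\in\mathcal K(e)$. Moreover $R(u,e)=u$ when $u\in\mathcal K(e)$, and (7) gives

$$\|\Delta R\|^2\le\|\Delta u\|^2+\|\Delta e\|^2.\tag{20}$$

*The closed loop.* By (20), the right side of (10) is a self-map of $\mathcal X$ with squared Lipschitz constant at most $(1-\theta^2)^2+\theta^2<1$. Its unique fixed point lies in $\mathcal K(\Theta(q))$.

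For two base score vectors and their repairs, (20) gives

$$\|\Delta q\|^2\le\|\theta^2\Delta s+(1-\theta^2)\Delta q\|^2+\theta^2\|\Delta q\|^2=\theta^2\|\Delta s\|^2+\|\Delta q\|^2-\theta^2(1-\theta^2)\|\Delta s-\Delta q\|^2.$$

Therefore $(1-\theta^2)\|\Delta s-\Delta q\|^2\le\|\Delta s\|^2$. The triangle inequality gives the stability bound. For the cost bound, take the second base vector to be any self-consistent $q^\circ$, which satisfies $\hat q(q^\circ)=q^\circ$. □

### A.7 Proof of Theorem 3(a) and (c)

(a) Choose a rational $\theta\in(\kappa,1)$ with $1/(1-\theta^2)\le\rho$, and iterate (10). The set $\mathcal X$ has diameter at most one, so $O_\theta(\log(2/\varepsilon))$ iterations suffice. By contraction, each may be computed with error a small constant multiple of $\varepsilon$.

By (19), this accuracy requires a ladder whose length is polynomial in the input size and $\log(1/\varepsilon)$. Iteration (18) computes that ladder in polynomially many steps. Each step consists of rational convex quadratic programs, which are solvable in polynomial time.

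Round before each projection. This keeps bit lengths polynomial and all rungs in $\mathcal G$, and the rounding errors are amplified by at most $O(M^4)$. Approximate values of $\Theta$ are projected onto $\mathcal D$, which does not increase their error.

(c) Let $q=(z,y)\in\mathbb R^2$ and $d\in\mathbb R$. Let $f=z^2+y^2$ when $z\ge1-\kappa d$, and $f=+\infty$ otherwise. With a 1-Lipschitz rule, $f_n$ is a repair problem with $2n$ singleton groups, $s=0$ and gain $\kappa$. Take

$$X=\big((1-\kappa^2,\ \pm\kappa\sqrt{1-\kappa^2}),\ \kappa\big),\qquad\xi=-\frac{((\kappa,0),\,1)}{\sqrt{1-\kappa^2}}.$$

Then $f(X)=c:=1-\kappa^2$ and $v(X)=\kappa^2(1-\kappa^2)$. Put $c'=\rho c<1$. If $f(x)\le c'$, then $d\ge(1-z)/\kappa$ and $z\le\sqrt{c'}$. Hence

$$\langle\xi,x-\mathbb EX\rangle-\sqrt{v(X)}=\frac{\kappa(1-z)-d}{\sqrt{1-\kappa^2}}\le-\frac{(1-\sqrt{c'})\sqrt{1-\kappa^2}}{\kappa}<0.$$

Lemma 2 therefore applies. If $\tilde q$ is the output of a $\rho$-approximation algorithm at accuracy $\varepsilon/2$, then $(\tilde q,\Theta(\tilde q))$ is within $\varepsilon/\sqrt2$ of $\{f_n\le c'\}$. Its projection onto that set is a $(c',\varepsilon)$-solution. So constant success probability requires $e^{\Omega(n)}$ evaluations. □

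### A.8 Proof of Theorem 3(b)

We use the Label Cover theorem (Arora et al., 1998; Raz, 1998). An instance is a left-regular bipartite graph with maps $\pi_{uv}:\Sigma\to\Sigma$ on its edges. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. For each $\eta>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges.

**Lemma 3 (Polytope gap).** *For every $\eta>0$, given rational inequalities defining a polytope $Y\subset[-1,1]^n$ that contains $0$, it is NP-hard to distinguish the following cases.*

- *YES: $Y$ meets $\{-1,1\}^n$.*
- *NO: $\frac1n\sum_i|y_i|\le\sqrt\eta$ for every $y\in Y$.*

*Proof.* Give each left vertex $u$ a nonnegative vector $x_u\in\mathbb R^\Sigma$ of total mass at most one. Require the pushforward $x_v:=(\pi_{uv})_\#x_u$ to be the same for all neighbors $u$ of $v$. Pad the vectors with zeros to a length that is a power of two, and put $y_u=\mathsf Hx_u$, where $\mathsf H$ is a Hadamard matrix. Since $\mathsf H$ is invertible, this defines $Y$ by explicit inequalities. A satisfying labeling gives a sign vector in $Y$.

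Conversely, given a point of $Y$, label all vertices independently according to the $x_u$ and $x_v$, assigning missing mass arbitrarily. The edge $uv$ is satisfied with probability at least $\|x_v\|_2^2\ge\|x_u\|_2^2$. In the NO case, left-regularity shows that the average of $\|x_u\|_2^2$ is at most $\eta$. This average equals $\frac1n\sum_iy_i^2$, and Cauchy–Schwarz finishes the proof. □

Choose a rational $k\in(0,\kappa)$ with $\rho(1-k^2)<1$, and put $\beta=k^2(1-k^2)$. Let $B$ be a large integer constant, and apply Lemma 3 with $\eta=B^{-2}$. All implied constants below depend only on $k$. For $(z,y)\in[0,1]\times Y$, define

$$|(z,y)|_*^2=z^2+\frac\beta n\sum_iy_i^2,\qquad g(z,y)=k^2(1-z)+\frac\beta n\sum_i|y_i|.$$

We build scores whose transport norm is proportional to $|\cdot|_*$ and whose capacity threshold, after rescaling, approximates $g$.

*Scores.* Set $J=B^2$, $\tau=k/(20B)$, $b_0=5B/k$, $b_+=3B$ and $b_-=4B$. Use the following groups, with $j=1,\dots,J$ and equal weights within each group.

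| Group | Repaired scores | Unnormalized mass |
|---|---|---|
| anchor | $1/2$ | $1$ |
| $0$ | $\frac12+\tau b_0(1-z-j/J)$ | $k^2/B$ |
| $(i,\pm)$, $i\le n$ | $\frac12+\tau b_\pm(\pm y_i-j/J)$ | $\beta/(nB)$ each |

Let $Z$ be the total mass, divide all masses by $Z$, and set $\alpha=1/(2Z)$. The fixed constraints require $q$ to have the displayed form with $(z,y)\in[0,1]\times Y$. They are linear in $q$, keep all scores in $[0,1]$, and preserve the order within each group. The base scores correspond to $(z,y)=0$. Because $k^2b_0^2=b_+^2+b_-^2=25B^2$,

$$\|\Delta q\|_W=\omega\,|\Delta(z,y)|_*,\qquad\omega^2=25B\tau^2/Z.$$

The constant $\omega$ does not depend on $n$.

*Ramps.* Let $r_b(t)=\frac1J\sum_j\sigma(b(t-j/J))$. Then

$$0\le r_b'(t)\le1+\frac b{4J}\quad(t\in\mathbb R),\qquad|r_b(t)-[t]_+|\le\frac1J+\frac2b\quad(t\le1).\tag{21}$$

For the first bound, $r_b'$ is part of a Riemann sum of mesh $1/J$ for a unimodal probability density with maximum $b/4$. For the second, monotonicity puts $r_b(t)$ within $1/J$ of $\int_0^1\sigma(b(t-a))\,da$. Replacing $\sigma$ by a step function changes this integral by at most $2\ln2/b$. For our three values of $b$, both errors in (21) are $O(1/B)$.

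*The threshold.* With $\delta=(d-\frac12)/\tau$, equation (4) becomes

$$\sigma(\delta)-\tfrac12=g_\delta(z,y)/B,\tag{22}$$

where

$$g_\delta=k^2r_{b_0}\Big(1-z-\frac\delta{b_0}\Big)+\frac\beta n\sum_i\Big[r_{b_+}\Big(y_i-\frac\delta{b_+}\Big)+r_{b_-}\Big(-y_i-\frac\delta{b_-}\Big)\Big].$$

Since $0<g_\delta<2$, the root satisfies $0<\delta=O(1/B)$. On this range $\sigma'=\frac14-O(B^{-2})$. Introduce the affine decision coordinate $e=B\delta/4$. By (21) and (22), the induced decision satisfies

$$e(z,y)=g(z,y)+O(1/B)\tag{23}$$

uniformly on $[0,1]\times Y$.

For fixed $\delta$, the derivative of each bracket in $y_i$ is a difference of two numbers in $[0,1+O(1/B)]$. By Cauchy–Schwarz and $k^4+\beta=k^2$, the function $g_\delta$ is $(k+O(1/B))$-Lipschitz in $|\cdot|_*$. Suppose the points $x,x'$ have roots $\delta\ge\delta'$. Since $g_\delta$ decreases in $\delta$,

$$B\big(\sigma(\delta)-\sigma(\delta')\big)=g_\delta(x)-g_{\delta'}(x')\le g_\delta(x)-g_\delta(x').$$

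It follows that $e(z,y)$ is also $(k+O(1/B))$-Lipschitz.

*The moving row.* Let $\mathcal D$ be the interval $0\le e\le3$, which contains all induced decisions for large $B$. Impose the single moving constraint $z\ge1-e$. Then

$$\mathcal K(d)=[\max(0,1-e),\,1]\times Y.$$

The metric is a product metric in $(z,y)$. So, for any base vector, only the $z$-coordinate of its projection depends on $e$, and that dependence is 1-Lipschitz. Both $L_KL_\theta$ and $L_PL_\theta$ are therefore at most $k+O(1/B)$, which is at most $\kappa$ for large $B$.

*The gap.* In the YES case, take a sign vector $y\in Y$ and $z=1-k^2+C/B$. By (23),

$$z+e=1+(1-k^2)C/B+O(1/B).$$

This is at least one for a suitable $C=C(k)$. Hence

$$\mathrm{OPT}/\omega^2\le(1-k^2)^2+\beta+O(1/B)=1-k^2+O(1/B).$$

In the NO case, every self-consistent point satisfies $1-z\le e\le k^2(1-z)+O(1/B)$. Thus $z\ge1-O(1/B)$ and $\mathrm{OPT}/\omega^2\ge1-O(1/B)$.

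Since $\rho(1-k^2)<1$, for large $B$ the NO bound exceeds $\rho$ times the YES bound by a positive constant. A $\rho$-approximation algorithm run at a sufficiently small constant accuracy therefore distinguishes the two cases. The construction has rational data and polynomial size. □
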